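# Iterative Weak Learnability and the Limits of Multiclass Voting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that boosting by elimination is exponentially more powerful than boosting by weighted voting. We construct problems with $k$ classes on which decision stumps are iteratively weakly learnable and elimination classifies every instance correctly with $\mathrm{poly}(k)$ stumps. On the same problems, every weighted vote of decision trees with $2^{o(k)}$ leaves in total misclassifies a $1-o(1)$ fraction of the instances. The bound holds for all depths, weights and training methods, and its exponent is optimal up to logarithmic factors. We also determine how far iterative weak learnability is from boostability. With $k\ge3$ classes and edge $\gamma\le1/2$, the weak classifiers must be combined into trees of depth $\Theta\big(k\log k\cdot\log(1+1/(k\sqrt\gamma))\big)$, in the worst case, before a correct vote exists.

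**CCS CONCEPTS:** Theory of computation → Boosting.

**KEYWORDS:** Iterative Weak Learnability, Boostability, Multiclass Classification, Tree Ensembles

## 1 INTRODUCTION

AdaBoost [9] rests on an equivalence: a set of binary classifiers beats random guessing under every reweighting of the sample exactly when some weighted vote of its members is correct on the whole sample [16]. Most multiclass ensemble methods keep the weighted vote. SAMME [19], AdaBoost.MM [13], gradient boosting and random forests all add up a score for each class and report the largest.

[13] showed that beating a random guess among all $k$ classes does not guarantee a correct vote, and identified a stronger condition that does. [5] proposed instead to require an edge over random guessing on subsets of the classes, and to replace the single vote by successive elimination of classes. They call the requirement *iterative weak learnability* and present it as equivalent to boostability. However, their final classifier is not a weighted vote. This leaves open whether elimination is a convenient substitute for voting or solves problems that voting cannot.

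We show that it solves problems on which voting fails almost everywhere. For all $t\ge1$ and $k\ge64t$, we give a problem that elimination solves exactly with $\mathrm{poly}(k)$ stumps, while every tree ensemble with at most $2^t$ leaves has accuracy
$$O\big((t/k)^{1/3}\log(k/t)\big).$$
Every *pair* of classes in this problem is separated by a short vote of stumps. The difficulty lies entirely in combining the pairwise comparisons into one score per class.

We also ask how much the weak classifiers must be strengthened to restore the binary equivalence. We answer this up to an absolute constant, for every number of classes and every edge $\gamma\le1/2$. The necessary tree depth is $1$ for two classes, $\Theta(\log(1/\gamma))$ for three, and $\Theta(\log k/\sqrt\gamma)$ once $k\ge1/\sqrt\gamma$.

The closest earlier separation is in [6], where all-pairs classifiers built from halfspaces are shown to strictly contain linear argmax classifiers when $k$ is large. That result concerns scores of degree one. [4] boosts by elimination using lists of candidate labels, and [1] shows that aggregation rules other than voting can save polynomially many calls to a binary weak learner. Exponential lower bounds on binary votes are classical [2, 12], but they cannot hold for weakly learnable targets. Our proofs use tools from the theory of polynomial threshold functions, which we credit where they appear.

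Section 2 fixes notation. Section 3 relates iterative weak learnability to elimination, and Section 4 determines the depth needed for boostability. Section 5 constructs the hard problem, and Section 6 bounds the accuracy of votes on it. Section 7 concludes.

## 2 PRELIMINARIES

Let $A=\{1,\dots,k\}$ be the set of classes. A *problem* consists of a finite set $S$, a labeling $y:S\to A$ that need not be onto, and a set $\mathcal H$ of weak classifiers $h:S\to A$ that includes the constants. For $B\subseteq A$, let $\mathcal H_B$ be the set of members of $\mathcal H$ with values in $B$. The *accuracy* of a classifier is the fraction of $S$ that it labels correctly. Logarithms are natural unless marked otherwise.

**Definition 2.1.** ([13]) A *vote* over $\mathcal H$ is a family of scores $F^a(x)=\sum_j\alpha_j\mathbb I[h_j(x)=a]$ with $h_j\in\mathcal H$ and $\alpha_j\ge0$. The set $\mathcal H$ is *boostable* if some vote satisfies
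$$F^{y(x)}(x)>F^a(x)\qquad\forall x\in S,\ a\ne y(x).\tag{1}$$

**Definition 2.2.** A *tree over $\mathcal H$* is a binary decision tree whose inner nodes ask questions of the form "$h(x)=b$?" with $h\in\mathcal H$. Let $\mathcal H^D$ be the set of such trees of depth at most $D$ with a class at each leaf.

A *tree ensemble* is a finite collection of trees over $\mathcal H$ with an arbitrary vector in $\mathbb R^k$ at each leaf. It adds the vectors reached by $x$ and predicts the largest coordinate, breaking ties by a fixed order.

When the instances are described by $\pm1$-valued features, a *stump* outputs one of two classes, possibly equal, according to a single feature. Stumps are among the linear classifiers of [5], and trees over stumps are ordinary decision trees.

**Lemma 2.3.** *$\mathcal H^D$ is boostable if and only if (1) is satisfied by scores that are polynomials of degree at most $D$ in the indicators $\mathbb I[h(x)=b]$, $h\in\mathcal H$, $b\in A$.*

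*Proof.* Every vote over $\mathcal H^D$ has such scores. For the converse, identify score vectors that differ by a function of $x$ times the all-ones vector, which does not affect (1). The $k$ cyclic relabelings of a tree add up to the all-ones vector, so the votes now form a linear space.

Let $E$ be a conjunction of at most $D$ questions. The tree "$a$ if $E$, otherwise $b$" and the constant $b$ differ by $\mathbb I[E](e_a-e_b)$. Averaging over $b$ gives $\mathbb I[E]e_a$. These vectors span the polynomial scores. □

## 3 ITERATIVE WEAK LEARNABILITY

### 3.1 The Condition

**Definition 3.1.** $\mathcal H$ is *iteratively weakly learnable with edge $\gamma\in(0,1)$* if, for every $B\subseteq A$ with $|B|\ge2$ and every distribution $d$ on $y^{-1}(B)$,
$$\max_{h\in\mathcal H_B}\mathbf P_d\big(h(x)=y(x)\big)\ge\frac{1+\gamma}{|B|}.\tag{2}$$

This is inequality (7) of [5] with $\rho=2\gamma/|B|$. There it is stated for subsets that contain all the true labels. We impose it on every subset, restricting the sample accordingly, so our lower bounds apply under either reading.

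**Lemma 3.2.** *$\mathcal H$ is iteratively weakly learnable with edge $\gamma$ if and only if every pair $a\ne b$ has a convex combination $m_{ab}=-m_{ba}$ of the functions $\mathbb I[h=a]-\mathbb I[h=b]$, $h\in\mathcal H_{\{a,b\}}$, such that*
$$m_{ab}(x)\ge\gamma\quad\text{whenever }y(x)=a.\tag{3}$$

*Proof.* For $B=\{a,b\}$, the minimax theorem shows that (2) is equivalent to the existence of $m_{ab}$. For a larger $B$, draw a uniform pair in $B$ and then draw $h$ from the combination for that pair. Each $x\in y^{-1}(B)$ is labeled correctly with probability at least $\frac2{|B|}\cdot\frac{1+\gamma}2$, which gives (2). □

For stumps, $m_{ab}$ can be any affine function of the features whose coefficients, including the constant, have absolute sum at most $1$. A constant handles any pair that involves an unused class.

*Example 3.3.* Split nine features into three blocks of three, and let $v=(v_1,v_2,v_3)$ be the block sums. Class $g\in\mathbb Z_3$ consists of all instances with $v=v^{g,+}$ or $v=v^{g,-}$, where
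$$v^{1,\pm}=(-1,\pm3,1),\qquad v^{2,\pm}=(1,-1,\pm3),\qquad v^{3,\pm}=(\pm3,1,-1).$$
Taking $m_{g,g+1}=-v_g/3$ shows that stumps are iteratively weakly learnable with edge $1/3$.

They are not boostable. Averaging a correct vote over permutations within the blocks would give affine scores in $v$ with $F^g(v^{g,-})>F^{g+1}(v^{g,-})$ and $F^g(v^{g,+})>F^{g-1}(v^{g,+})$. Since $v^{g,-}+v^{g,+}=v^{g-1,-}+v^{g+1,+}$, these six inequalities add up to $0>0$.

The example is a form of Condorcet's observation that a scoring rule can miss a candidate who wins every pairwise contest [8].

### 3.2 Elimination

The following procedure discards a class whose score is below average, as in [5], but trains on pairs of classes. It combines pairwise classification [10] with the Nanson–Baldwin voting rule [8], and we record it as a benchmark.

**Proposition 3.4.** *If $\mathcal H$ is iteratively weakly learnable with edge $\gamma$, then elimination classifies all of $S$ correctly using $O(k^2\gamma^{-2}\log(2|S|))$ weak classifiers.*

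*Proof.* For each pair $a,b$, run AdaBoost on $y^{-1}(\{a,b\})$ with the fixed step $\frac12\log\frac{1+\gamma}{1-\gamma}$. After $T$ rounds, the fraction of instances with nonpositive margin is at most $(1-\gamma^2)^{T/2}$ [16]. Hence $T=\lceil2\gamma^{-2}\log(2|S|)\rceil$ rounds give an unweighted vote difference $G_{ab}=-G_{ba}$ that is positive on class $a$.

Given $x$, start with $B=A$. In each epoch, delete a class $a\in B$ that minimizes
$$\Psi^a(x)=\sum_{b\in B\setminus\{a\}}G_{ab}(x).$$
These scores sum to zero and the score of $y(x)$ is positive, so $y(x)$ is never deleted. □

## 4 BOOSTABILITY

Let $D(k,\gamma)$ be the least $D$ such that $\mathcal H^D$ is boostable in every $k$-class problem where $\mathcal H$ is iteratively weakly learnable with edge $\gamma$. By Lemma 3.2, $D(2,\gamma)=1$.

**Theorem 4.1.** *For all $k\ge3$ and $0<\gamma\le1/2$,*
$$D(k,\gamma)=\Theta\!\left(k\log k\cdot\log\Big(1+\frac1{k\sqrt\gamma}\Big)\right),$$
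*with absolute implied constants. The lower bound holds when $\mathcal H$ is the set of stumps.*

Throughout the proof, $I=[\gamma,1]$.

### 4.1 Upper Bound

We combine the rational functions of [3, 14] with the Chebyshev construction of [11]. Put $\tau=\max\{\gamma,k^{-2}\}$ and $s=\lceil\log_2k\rceil$. Let $\mathcal T$ be empty if $\tau=\gamma$. Otherwise let it consist of the numbers $2^j\gamma\le\tau$ with $j\ge0$.

The Chebyshev polynomial $T_N$ satisfies $T_N(1+2\tau)\ge\frac12(1+2\sqrt\tau)^N\ge k$ for some $N=O(\log k/\sqrt\tau)$. Define the nonnegative polynomials
$$p(v)=T_N(1-2v)^2\prod_{t\in\mathcal T}(v-t)^{2s},\qquad q(v)=\prod_{t\in\mathcal T}(v+t)^{2s}.$$
On $I$ we have $q>0$ and $p\le q$.

On $-I$ we have $p\ge kq$. Indeed, there $T_N(1-2v)\ge1$ and $|v-t|\ge|v+t|$ for all $t$. If $v\le-\tau$, the Chebyshev term supplies the factor $k$. Otherwise some $t\in\mathcal T$ has $t\le|v|<2t$, and then $|v-t|\ge3|v+t|$.

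With $m_{ab}$ from Lemma 3.2, let
$$F^a=k\prod_{b\ne a}q(m_{ab})-\sum_{b\ne a}p(m_{ab})\prod_{c\ne a,b}q(m_{ac}).$$
If $a=y(x)$, then every $m_{ab}(x)$ lies in $I$, so $F^a(x)>0$. If $a\ne y(x)$, then $m_{a,y(x)}(x)\in-I$, so $F^a(x)\le0$. The degree is at most $2N+2sk|\mathcal T|$.

Write $\kappa=1/(k\sqrt\gamma)$. If $\kappa\le1$, the degree is $O(\kappa k\log k)$. If $\kappa>1$, it is $O(k\log k\,(1+\log\kappa))$. Lemma 2.3 gives the upper bound.

### 4.2 Lower Bound

We need two facts about real polynomials. The first concerns the threshold degree of an intersection; see [12, 17, 18] for earlier bounds of this kind.

**Lemma 4.2.** *There are absolute constants $c_0>0$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$, and let $P$ be a nonzero polynomial on $\mathbb R^\ell$. Suppose that $P\ge0$ on $I^\ell$, and that $P\le0$ whenever one or two coordinates lie in $-I$ and the rest lie in $I$. Then*
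$$\deg P\ge c_0\,\ell\log\ell\cdot\log\big(1+1/(\ell\sqrt\gamma)\big).$$

*Proof.* See Appendix A. □

**Lemma 4.3.** *Let $(P_g)_{g\in\mathbb Z_3}$ be polynomials on $\mathbb R^3$ of degree at most $D$, not all equal. Suppose that $P_g(v)=\max_aP_a(v)$ whenever $v\in(I\cup-I)^3$ and $v_g<0<v_{g-1}$. Then $D\ge c_1\log(1/\gamma)$ for an absolute constant $c_1>0$.*

*Proof.* See Appendix B. □

We pass from features to real variables by symmetrization [12]. Suppose the features come in blocks of $n$. Averaging a polynomial of degree at most $D$ over permutations within the blocks gives a polynomial of degree at most $D$ in the block means. If this can be done for every $n$, we normalize the coefficient vectors and take a convergent subsequence. Strict inequalities on the grids of block means then give weak inequalities on the corresponding products of $I$ and $-I$, with a nonzero limit.

**Many classes.** Let $k\ge3\ell_0$ and $\ell=\lfloor k/3\rfloor$, and let $D$ be smaller than the bound in Lemma 4.2. A *group* consists of $\ell$ blocks. Let $X_0$ be the set of its values with all block means in $I$. Let $X_1$ be the set with one or two block means in $-I$ and the rest in $I$. For $z\in X_1$, let $\iota(z)$ be the index of the first negative block.

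By symmetrization and Lemma 4.2, there is an $n$ for which no polynomial of degree at most $D$ is positive on $X_0$ and negative on $X_1$. By the separating hyperplane theorem, there are distributions $\mu_0$ on $X_0$ and $\mu_1$ on $X_1$ under which every such polynomial has the same expectation.

An instance consists of three groups $(z_g)_{g\in\mathbb Z_3}$. It belongs to $S$ if, for some $g$,
$$z_{g-1}\in X_0,\qquad z_g\in X_1,\qquad z_{g+1}\in X_1,\tag{4}$$
and its label is then $(g,\iota(z_g))$.

The mean of block $i$ of group $g$ is at most $-\gamma$ on class $(g,i)$. It is at least $\gamma$ on the classes $(g,j)$ with $j>i$ and on all classes $(g+1,j)$. This covers every pair, so stumps are iteratively weakly learnable with edge $\gamma$.

Suppose that scores of degree at most $D$ satisfy (1). Define
$$V_g=\mathbf E\big[F^{(g,\iota(z_g))}(z_1,z_2,z_3)\big],$$
where the groups are independent, $z_g\sim\mu_1$, and each other group has law $\mu_0$ or $\mu_1$. Once $z_g$ is fixed, the integrand has degree at most $D$ in the other groups. So $V_g$ does not depend on which laws they are given.

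Choosing the laws as in (4) yields $V_g>V_{g+1}$. Thus $V_1>V_2>V_3>V_1$, a contradiction. Since $k/5\le\ell\le k$, the lower bound follows.

**Few classes.** Let $3\le k<3\ell_0$. Take three blocks with means $v\in(I\cup-I)^3$, not all of the same sign, and assign the label $g$ for which $v_g<0<v_{g-1}$. Then $m_{g,g+1}=-v_g$ satisfies (3).

Suppose that scores of degree at most $D$ satisfy (1) for every $n$. Subtract the average of the three scores from each, symmetrize, and pass to the limit. Lemma 4.3 gives $D\ge c_1\log(1/\gamma)$, which is the claimed order for bounded $k$. This proves Theorem 4.1. □

## 5 PROBLEM CONSTRUCTION

Theorem 4.1 shows that a vote of shallow trees must make an error. We now force votes of trees of any depth to make errors almost everywhere.

### 5.1 Overview

We replace the cycle of three groups by a tournament on $m$ groups, each of which is either active or inactive. The label names an active group that beats all the other active groups. It also includes a witness of that group's activity, which makes any two labels easy to compare.

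The scores of a vote rank the active groups. We will show that this ranking barely reacts when further groups are activated. But once all groups are active, a single ranking can place only $O(\log m)$ of them above everything they beat.

### 5.2 Instances and Labels

Fix integers $m\ge2$ and $\ell\ge2$, and put $n=\ell^2$. By [7], there is a tournament on $\{1,\dots,m\}$ in which every transitive subtournament has at most $1+2\log_2m$ vertices. Let $\mathsf{Out}(g)$ be the set of vertices that $g$ beats, and $\mathsf{In}(g)$ the set of vertices that beat $g$.

An instance is $z=(z_1,\dots,z_m)$ with $z_g\in\{\pm1\}^n$. Its features are the signs $z_{g,i}$ and the products $z_{g,i}z_{g,j}$ with $i<j$. There are at most $mn^2$ features.

Write $\chi(w)=\prod_iw_i$ and $s_g=\sum_iz_{g,i}$. Group $g$ is *active* if $\chi(z_g)=1$, that is, if $s_g\equiv n\pmod4$. It is a *candidate* if it is active and $|s_g|\le2\ell$.

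Let $U_g$ be the uniform distribution on the instances whose active groups are exactly $\{g\}\cup\mathsf{Out}(g)$. Let $S_g$ be the part of its support on which $g$ is a candidate. The sets $S_g$ have equal size. They are disjoint, because a group that beats $h$ is inactive on $S_h$. Define
$$S=\bigcup_gS_g,\qquad y(z)=(g,s_g)\quad\text{for }z\in S_g.$$
At most $m(\ell+1)$ labels occur.

Under $U_g$, any fewer than $n$ signs are independent and uniform. In particular $\mathbf E s_g^2=\ell^2$, and Chebyshev's inequality gives
$$U_g(S_g)\ge3/4.\tag{5}$$

**Lemma 5.1.** *Stumps are iteratively weakly learnable on this problem with edge $1/(3n^2)$.*

*Proof.* The function $2-(s_g-s)^2$ equals $2$ on class $(g,s)$. It is at most $-2$ on every other class $(g,s')$. It is also at most $-2$ on every class $(h,s')$ with $h\in\mathsf{Out}(g)$, since $g$ is inactive there. These cases cover all pairs.

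The function is affine in the features, and its coefficients have absolute sum at most $2+(n+2\ell)^2\le6n^2$. Divide by $6n^2$ and apply Lemma 3.2. □

## 6 PERFORMANCE

**Theorem 6.1.** *For all integers $t\ge1$ and $k\ge64t$, there is a problem with $k$ classes and at most $k^4$ binary features such that:*

1. *Stumps are iteratively weakly learnable with edge $k^{-4}$.*
2. *Elimination has accuracy $1$ using $O(k^{12})$ stumps.*
3. *Every tree ensemble with at most $2^t$ leaves in total has accuracy at most $C(t/k)^{1/3}\log(k/t)$, where $C$ is an absolute constant.*

We use the following bound from [2], and repeat its short proof.

**Lemma 6.2.** ([2]) *If $p$ has degree at most $d$ and no zero on $\{\pm1\}^n$, then $|\mathbf E[\chi(w)\operatorname{sgn}p(w)]|\le(d+1)/\sqrt n$ for uniform $w$.*

*Proof.* Let $M$ be the number of multilinear monomials of degree less than $(n-d)/2$. If $\operatorname{sgn}p\ne\chi$ at fewer than $M$ points, some nonzero combination $q$ of these monomials vanishes at all those points. Then $\mathbf E[\chi pq^2]>0$, which is impossible because $\deg(pq^2)<n$.

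So the correlation is at most $1-2M2^{-n}$. This is the probability that a $\mathrm{Bin}(n,1/2)$ variable is within $d/2$ of $n/2$, which is at most $(d+1)/\sqrt n$. The same argument applies to $-p$. □

**Proposition 6.3.** *In the problem of Section 5, let the scores $F^a$ be polynomials in $z$ of degree at most $D$, where $D\ge1$, with no ties at any $z\in\{\pm1\}^{mn}$. Then*
$$\frac1m\sum_gU_g\Big(z\in S_g\text{ and }\arg\max_aF^a(z)=y(z)\Big)\le\frac{1+2\log_2m}m+\frac{2mD}\ell.$$

*Proof.* For a candidate $h$, write $R_h(z)=F^{(h,s_h)}(z)$. Let $E_g$ be the event that $g$ is a candidate and $R_g>R_h$ for every candidate $h\in\mathsf{Out}(g)$. A correct prediction on $S_g$ implies $E_g$.

If $E_g$ and $E_h$ both occur and $g$ beats $h$, then $R_g>R_h$. So at every $z$, the groups $g$ for which $E_g$ occurs form a transitive subtournament. Let $U$ be the uniform distribution on the instances with *all* groups active. Then
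$$\sum_gU(E_g)\le1+2\log_2m.\tag{6}$$

To compare $U$ with $U_g$, draw $z\sim U$ and an independent uniform $w\in\{\pm1\}^n$. Form $z^w$ by multiplying $z_h$ coordinatewise by the same $w$ for every $h\in\mathsf{In}(g)$. Given $w$, the law of $z^w$ is $U$ if $\chi(w)=1$ and $U_g$ if $\chi(w)=-1$. Hence
$$U(E_g)-U_g(E_g)=2\,\mathbf E\big[\chi(w)\,\mathbb I[z^w\in E_g]\big].\tag{7}$$

Fix $z$. Changing $w$ affects neither group $g$ nor the groups in $\mathsf{Out}(g)$. If $g$ is not a candidate, the indicator in (7) is identically zero. Otherwise, let $\mathcal C$ be the set of candidates in $\mathsf{Out}(g)$.

For $h\in\mathcal C$, the labels $(g,s_g)$ and $(h,s_h)$ do not depend on $w$. Therefore $p_h(w)=R_g(z^w)-R_h(z^w)$ is a polynomial in $w$ of degree at most $D$, with no zero on the cube. Moreover,
$$\mathbb I[z^w\in E_g]=\prod_{h\in\mathcal C}\frac{1+\operatorname{sgn}p_h(w)}2=2^{-|\mathcal C|}\sum_{\mathcal C'\subseteq\mathcal C}\operatorname{sgn}\prod_{h\in\mathcal C'}p_h(w).$$
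This is an average of signs of polynomials of degree at most $(m-1)D$. By Lemma 6.2 and (7), $U_g(E_g)\le U(E_g)+2mD/\ell$. Average over $g$ and use (6). □

*Proof of Theorem 6.1.* Use the problem of Section 5 with
$$m=\lfloor(k/t)^{1/3}\rfloor\ge4,\qquad\ell=\lfloor k/m\rfloor-1.$$
Then $m(\ell+1)\le k$ and $m^2t/2\le\ell\le k/m$. Consequently $mn^2\le k^4$, $3n^2\le k^4$ and $\log_2|S|\le mn\le k^2$. Parts 1 and 2 follow from Lemma 5.1 and Proposition 3.4.

For part 3, put $c=t+\lceil\log_2m\rceil$. Then $c\le t(2+\log_2m)$ and $2c<n$. Each nontrivial question in a tree asks for a feature, so the ensemble is defined on the whole cube. A leaf is described by a system of linear equations over $\mathbb F_2$, each involving at most two signs. We ignore leaves whose systems are inconsistent.

If the system has rank at most $c$, the indicator of the leaf has degree at most $2c$ in $z$. Otherwise choose $c$ independent equations. They involve fewer than $n$ signs, so the leaf has probability at most $2^{-c}$ under each $U_g$.

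Replace the vectors at all leaves of the second kind by zero. Under each $U_g$, this changes the scores with probability at most $2^{t-c}\le1/m$. Then add sufficiently small distinct constants to the scores to implement the tie-breaking order.

The resulting scores satisfy the hypothesis of Proposition 6.3 with $D=2c$. By (5), the accuracy of the original ensemble is at most
$$\frac43\left(\frac{2+2\log_2m}m+\frac{4mc}\ell\right)\le\frac43\cdot\frac{18+10\log_2m}m.$$
This is $O((t/k)^{1/3}\log(k/t))$. □

The separation also holds for generalization error under the uniform distribution on $S$. Iterative weak learnability passes to every training sample, the best stump can be found by enumeration, and the output of Proposition 3.4 is described by $\mathrm{poly}(k)$ bits. By Occam's bound [16], elimination reaches error $\epsilon$ with high probability using $\mathrm{poly}(k,1/\epsilon)$ examples and time. Part 3 applies to tree ensembles however much data or time they are given.

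The exponent in the size bound is nearly optimal. Consider any problem with at most $k^4$ features that satisfies part 1. Theorem 4.1 gives correct scores of degree $D=O(k\log^2k)$. They involve at most $(k^4+1)^D$ monomials in the features, each computed by a tree with at most $2^D$ leaves. So $2^{O(k\log^3k)}$ leaves always suffice for accuracy $1$, whereas $2^{o(k)}$ leaves may be limited to accuracy $o(1)$.

## 7 CONCLUSION

With three or more classes, iterative weak learnability supports efficient boosting but does not imply that a correct weighted vote exists. Theorem 4.1 gives the order of the depth needed to close this gap. Theorem 6.1 shows that a vote may need exponential size to reach any fixed positive accuracy. The move from voting to elimination in [5] therefore enlarges the set of problems that a small ensemble can solve.

Two questions remain. We do not know whether the exponent $1/3$ in Theorem 6.1 can be raised to $1$, which would make small votes barely better than random guessing. Our size bound also does not cover trees that split on arbitrary linear functions of the features.

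## REFERENCES

[1] N. Alon, A. Gonen, E. Hazan, and S. Moran. 2021. Boosting simple learners. In *STOC*.

[2] J. Aspnes, R. Beigel, M. Furst, and S. Rudich. 1994. The expressive power of voting polynomials. *Combinatorica* 14.

[3] R. Beigel, N. Reingold, and D. Spielman. 1995. PP is closed under intersection. *J. Comput. System Sci.* 50.

[4] N. Brukhim, A. Daniely, Y. Mansour, and S. Moran. 2023. Multiclass boosting: Simple and intuitive weak learning criteria. In *NeurIPS*.

[5] I.-K. Cho, J. A. Libgober, and C. Ding. 2024. Iterative weak learnability and multiclass AdaBoost. In *KDD*.

[6] A. Daniely, S. Sabato, and S. Shalev-Shwartz. 2012. Multiclass learning approaches: A theoretical comparison with implications. In *NIPS*.

[7] P. Erdős and L. Moser. 1964. On the representation of directed graphs as unions of orderings. *Publ. Math. Inst. Hungar. Acad. Sci.* 9.

[8] P. C. Fishburn. 1977. Condorcet social choice functions. *SIAM J. Appl. Math.* 33.

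[9] Y. Freund and R. E. Schapire. 1997. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* 55.

[10] T. Hastie and R. Tibshirani. 1998. Classification by pairwise coupling. *Annals of Statistics* 26.

[11] A. R. Klivans and R. A. Servedio. 2008. Learning intersections of halfspaces with a margin. *J. Comput. System Sci.* 74.

[12] M. Minsky and S. Papert. 1969. *Perceptrons*. MIT Press.

[13] I. Mukherjee and R. E. Schapire. 2013. A theory of multiclass boosting. *Journal of Machine Learning Research* 14.

[14] D. J. Newman. 1964. Rational approximation to $|x|$. *Michigan Math. J.* 11.

[15] T. Ransford. 1995. *Potential Theory in the Complex Plane*. Cambridge University Press.

[16] R. E. Schapire and Y. Freund. 2012. *Boosting: Foundations and Algorithms*. MIT Press.

[17] A. A. Sherstov. 2013. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.* 42.

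[18] A. A. Sherstov. 2014. Breaking the Minsky–Papert barrier for constant-depth circuits. In *STOC*.

[19] J. Zhu, H. Zou, S. Rosset, and T. Hastie. 2009. Multi-class AdaBoost. *Statistics and Its Interface* 2.

## A PROOF OF LEMMA 4.2

We use $P$ to define a probability distribution on $I^\ell$. A second-moment argument shows that its one-variable marginals are small when continued to $-I$. If the degree is low, they must then be small on a part of $I$ that carries half of their mass, which is impossible. Below, $C$ denotes absolute constants and $\mathrm i=\sqrt{-1}$.

**Preliminaries.** We may assume $\gamma\le10^{-4}$. Otherwise, substitute into each coordinate a fixed iterate of the odd polynomial $(3v-v^3)/2$ that maps $[10^{-4},1]$ into $[1/2,1]$. This gives the hypothesis for $\gamma=10^{-4}$ and multiplies the degree by a constant.

Let $\kappa=1/(\ell\sqrt\gamma)$, and let $\eta>0$ be an absolute constant chosen at the end. Suppose that
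$$D=\deg P\le\frac\eta{400}\,\ell\log\ell\cdot\log(1+\kappa).$$
The sign conditions force $D\ge1$. Define
$$r=\lceil\eta\log\ell\rceil,\quad J=\max\{1,\lfloor\tfrac12\log_2\kappa\rfloor\},\quad\rho_j=3\cdot2^j\sqrt\gamma,\quad Y=\rho_{J+2}.$$
We have $\log(1+\kappa)\le\min\{3J,\kappa,\sqrt\kappa\}$ and
$$Y\le\frac{12\max\{2,\sqrt\kappa\}}{\ell\kappa}\le\max\{24\sqrt\gamma,\,6/\ell\}.$$
So, for large $\ell$,
$$r\ge16,\qquad D\le\ell rJ/56,\qquad DY\le r,\qquad Y\le1/4.\tag{8}$$

**A Distribution Defined by $P$.** For $\lambda\in[1/4,1/2]$, put
$$v(u)=\gamma+\frac{\lambda u^2}{1+u^2},\qquad w(u)=\prod_{j=3}^{J+2}(u^2+\rho_j^2)^{-r}.$$
Then $v(u)\in I$ for real $u$, and $v(\mathrm is)\in-I$ for $s\in[\rho_0,Y]$. The function
$$Z(\lambda)=\int_{\mathbb R^\ell}P\big(v(u_1),\dots,v(u_\ell)\big)\prod_aw(u_a)\,du$$
is a polynomial in $\lambda$ of degree at most $D$. It is positive on $[1/4,1/2]$, since $P$ is nonzero and nonnegative on $I^\ell$.

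Some $\lambda$ in this interval satisfies $\lambda Z'(\lambda)\le7DZ(\lambda)$. Otherwise $Z$ is increasing there and
$$Z(1/2)\ge(4/3)^{7D}Z(3/8)>6^D\max_{[1/4,3/8]}Z.$$
This contradicts Chebyshev's extremal bound, which limits the ratio to $T_D(3)\le6^D$. Fix such a $\lambda$, and let $\nu$ be the distribution whose density is the integrand divided by $Z(\lambda)$.

We have $\lambda\,\partial_\lambda v=\frac12u(1+u^2)\,\partial_uv$. Integration by parts, with no boundary terms because $rJ\ge16$, gives
$$\frac{2\lambda Z'}Z=\mathbf E_\nu\sum_a\Big[(1+u_a^2)\psi(u_a)-1-3u_a^2\Big],\qquad\psi(u)=-\frac{uw'(u)}{w(u)}=2r\sum_{j=3}^{J+2}\frac{u^2}{u^2+\rho_j^2}.$$
Since $\psi\ge0$ everywhere and $\psi\ge rJ$ for $|u|>Y$, each bracket is at least $rJ\,\mathbb I[|u_a|>Y]-4$. By (8), the expected number of coordinates with $|u_a|>Y$ is at most $(14D+4\ell)/(rJ)\le\ell/2$.

The marginal density of $u_a$ is the even function $p_a(v(u))w(u)$, where $p_a$ is a real polynomial of degree at most $D$ that is nonnegative on $I$ and nonpositive on $-I$. Thus
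$$\sum_a\int_0^Yp_a(v(u))w(u)\,du\ge\ell/4.\tag{9}$$

**The Negative Side.** Define
$$W(u)=\Big(\frac{\mathrm i-u}{\mathrm i+u}\Big)^D\prod_{j=3}^{J+2}(\rho_j-\mathrm iu)^{-2r}.$$
Then $|W|=w$ on $\mathbb R$, and $W(\mathrm is)>0$ for $0<s<1$. For any real polynomial $p$ of degree at most $D$, the rational function $F=(p\circ v)W$ has no pole in the closed upper half-plane and is $O(|u|^{-2})$. By the residue theorem,
$$F(\mathrm is)=\frac1{\pi\mathrm i}\int_{\mathbb R}F(u)\frac u{u^2+s^2}\,du.$$
Integrating over $s$ and taking real parts gives
$$\int_{\rho_0}^Yp(v(\mathrm is))W(\mathrm is)\,ds=\int_{\mathbb R}p(v(u))L(u)w(u)\,du,\tag{10}$$
where
$$L(u)=\operatorname{Re}\Big(\frac{W(u)}{\pi\mathrm i\,w(u)}\Big)\int_{\rho_0}^Y\frac{u\,ds}{u^2+s^2}.$$
The function $L$ does not depend on $p$, and $|L|\le1/2$.

By (10), multiplying the density of $\nu$ by $L(u_a)$ has the same effect as integrating coordinate $a$ over points of $-I$ with positive weights. Apply this to one coordinate, and then to two. The sign conditions on $P$ give
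$$\beta_a:=-\mathbf E_\nu L(u_a)=\int_{\rho_0}^Y|p_a(v(\mathrm is))|W(\mathrm is)\,ds,\qquad\mathbf E_\nu[L(u_a)L(u_b)]\le0\quad(a\ne b).$$
Therefore
$$\Big(\sum_a\beta_a\Big)^2\le\mathbf E_\nu\Big(\sum_aL(u_a)\Big)^2\le\ell/4.\tag{11}$$

**Back to the Positive Side.** Fix $a$ and let $F=(p_a\circ v)W$, so that $\int_{\mathbb R}|F|=1$. We claim that, for an absolute $\theta\in(0,1)$,
$$\int_0^Y|F(u)|\,du\le e^{Cr}\beta_a^\theta.\tag{12}$$

The $L^1$ form of the three-lines theorem, applied to $e^\zeta F(e^\zeta)$ on the strip $0\le\operatorname{Im}\zeta\le\pi$, gives
$$\int_0^\infty|F(se^{\mathrm i\varphi})|\,ds\le1\qquad(0\le\varphi\le\pi).\tag{13}$$
To go below the real axis, use
$$|F(\bar u)|=|F(u)|\,\Big|\frac{\mathrm i+u}{\mathrm i-u}\Big|^{2D}\prod_{j=3}^{J+2}\Big|\frac{\rho_j-\mathrm iu}{\rho_j+\mathrm iu}\Big|^{2r}.$$
Let $u$ lie in the upper half-plane with $|u|\le2Y$, and suppose that $\arg u\le\pi/4$ or $|u|\le4\rho_0$. The factor with exponent $2D$ is at most $e^{16DY}\le e^{16r}$. For $j\ge3$ we have $|\rho_j+\mathrm iu|\ge\frac12\max\{\rho_j,|u|\}$, so the $j$-th ratio is at most $1+4\min\{|u|/\rho_j,\rho_j/|u|\}$. These minima have bounded sum, because the $\rho_j$ are dyadic. Hence
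$$|F(\bar u)|\le e^{Cr}|F(u)|.\tag{14}$$

For $0\le j\le J+1$, let
$$\Omega_j=\{\rho_j/2<|u|<4\rho_j,\ -\pi/4<\arg u<\pi\},\qquad K_j=[\rho_j,2\rho_j],\qquad K_j'=\mathrm iK_j.$$
Also let $\Omega_{-1}=\{|u|<4\rho_0\}$, $K_{-1}=[0,\rho_0]$ and $K'_{-1}=K'_0$. The function $F$ is analytic on each $\Omega_j$, and the segments $K_j$ cover $[0,Y]$. Put
$$M_j=\rho_j^{-1}\iint_{\Omega_j}|F|,\qquad b_j=\int_{K_j'}|F|,$$
with respect to area and length. The regions have bounded overlap, so (13), (14) and polar coordinates give $\sum_jM_j\le e^{Cr}$. Also $\sum_jb_j\le2\beta_a$.

We next show that
$$\int_{K_j}|F|\le Cb_j^\theta M_j^{1-\theta}.\tag{15}$$
This inequality is invariant under rescaling $u$, so we may take $\rho_j=1$, which leaves only two configurations. Fix a smooth connected subdomain that is relatively compact in $\Omega_j$ and contains both segments. On it, Cauchy's estimates give $|F|,|F'|\le CM_j$. On $K_j'$, the function $|F|^2$ differs from its mean by at most $2\int_{K_j'}|F||F'|$, so $\sup_{K_j'}|F|^2\le Cb_jM_j$.

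In the subdomain slit along $K_j'$, the harmonic measure of the slit is at least an absolute constant $2\theta>0$ at every point of $K_j$. The two-constants theorem [15] then bounds $|F|$ on $K_j$ by $C(b_jM_j)^\theta M_j^{1-2\theta}$. This proves (15). Summing over $j$ with Hölder's inequality proves (12).

**Conclusion.** Combine (9), (12), concavity and (11):
$$\frac\ell4\le e^{Cr}\sum_a\beta_a^\theta\le e^{Cr}\ell^{1-\theta}\Big(\sum_a\beta_a\Big)^\theta\le e^{Cr}\ell^{1-\theta/2}.$$
Neither $C$ nor $\theta$ depends on $\eta$. With $\eta=\theta/(4C)$, the right-hand side is at most $e^C\ell^{1-\theta/4}$. This is a contradiction for large $\ell$. □

## B PROOF OF LEMMA 4.3

Subtract the average of the three polynomials, so that $\sum_aP_a=0$ and some $P_a$ is nonzero. Let $\phi_e$ be the map that changes the sign of coordinate $e$.

**A Random Scale.** We use the integral estimate of [14]. For every complex $\zeta\ne0$,
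$$\int_0^\infty\Big|\log\Big|\frac{s+\zeta}{s-\zeta}\Big|\Big|\frac{ds}s\le\int_0^\infty\log\Big|\frac{s+|\zeta|}{s-|\zeta|}\Big|\frac{ds}s=\frac{\pi^2}2.$$
Draw $v\in I^3$ with independent coordinates of density $1/(s\log(1/\gamma))$. Let $Q$ be a nonzero polynomial of degree at most $D$. Factoring $Q$ in coordinate $e$, for almost every value of the other coordinates, gives
$$\mathbf E\Big|\log\frac{|Q(\phi_ev)|}{|Q(v)|}\Big|\le\frac{\pi^2D}{2\log(1/\gamma)}.\tag{16}$$

Define $V(v)\in\mathbb R^{24}$ by $V_{a,\sigma}(v)=P_a(\sigma_1v_1,\sigma_2v_2,\sigma_3v_3)$ for $\sigma\in\{\pm1\}^3$. Replacing $v$ by $\phi_ev$ permutes the coordinates of $V$. We write $\phi_eV$ for the permuted vector.

Suppose that the lemma fails, so that there is a sequence of examples with $D/\log(1/\gamma)\to0$. Apply (16) to the boundedly many nonzero polynomials among the sums $V_i+V_j$, allowing $i=j$. In each example we can choose $v$ such that $V(v)\ne0$ and every $\phi_e$ changes every $|V_i+V_j|$ by a factor $1+o(1)$.

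Let $V^*$ be a limit point of the vectors $V(v)/\|V(v)\|$. Then $|(\phi_eV^*)_i+(\phi_eV^*)_j|=|V_i^*+V_j^*|$ for all $i,j$. By polarization, $\phi_eV^*=\pm V^*$.

**The Sign Pattern.** It follows that $V^*_{a,\sigma}=\omega(\sigma)\xi_a$, where $\omega$ is a product of some of the coordinates of $\sigma$, and $\xi\ne0$ satisfies $\sum_a\xi_a=0$. The hypothesis of the lemma passes to the limit:
$$\omega(\sigma)\xi_g\ge\omega(\sigma)\xi_a\quad\text{for all }a,\quad\text{whenever }\sigma_g=-1\text{ and }\sigma_{g-1}=1.$$
If $\omega$ depends on $\sigma_{g+1}$ for some $g$, then both signs of $\omega$ occur in this condition, so $\xi_g$ is both the largest and the smallest coordinate of $\xi$. Otherwise $\omega\equiv1$, and every $\xi_g$ is the largest. In both cases $\xi$ is constant and therefore zero, a contradiction. □
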